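# What Partial Causal Knowledge Is Worth for Identifying the Best Fair Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many experiments it takes to find the best counterfactually fair soft intervention when there are several sensitive attributes and the causal model is only partially known. The attributes are root nodes whose values the learner can choose. Other nodes may be known, unknown or hidden, and some may have arbitrarily large finite alphabets. For every fixed graph, with the remaining alphabets bounded, classifying all arms by fairness and returning the best fair one to accuracy $\epsilon$ takes $W/\epsilon^2$ experiments in the worst case, up to logarithmic factors. The width $W$ is read off the graph, and no overlap assumption is needed. Returning only the best fair arm has the same cost when $\epsilon$ is small enough. At fixed accuracy, we give a graphical condition under which it can be polynomially cheaper.

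## 1 Introduction

A platform that tests a new ranking or pricing algorithm should check it on every group of customers. With $K$ algorithms and $d$ sensitive attributes of $m$ values each, there are $Km^d$ combinations to check. The platform does know part of the system, such as its own code, and it logs part of the rest.

Gao and Feng (2021) showed that such partial knowledge helps. They use importance sampling to transfer observations between arms and between the two values of one binary attribute. They need the mechanism of every child of that attribute and overlap between the distributions, and they leave several dependent attributes for future work. Behind their result lies a more basic question: which mechanisms should be known, which nodes should be logged, and how many experiments does each piece of knowledge save?

The difficulty comes from variables such as user queries, which may never repeat. Probability tables that involve them cannot be learned. Importance sampling avoids tables, but it treats everything unknown as a single black box. One would like to learn the unknown parts separately and recombine them. Once the parts interact, however, each is seen only through a selection bias that depends on the others. The selection probabilities are unknown and can be zero.

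We answer the question for graphs whose sensitive attributes are roots, in the worst case over mechanisms. We group the unknown nodes into *blocks* and let $W$ be the largest number of settings of the arm and attributes that one block reads.

1. For a fixed graph, with fixed bounds on the alphabets that are declared bounded, $\tilde O(W/\epsilon^2)$ experiments suffice to classify all arms and find the best fair one. The bound does not depend on the other alphabets and needs no overlap. The main step is a new information inequality for separately shuffled, dependent records.
2. A matching lower bound holds on each individual graph. It also holds for finding only the best fair arm when $\epsilon$ is small enough.
3. At fixed accuracy, a graphical condition makes the cost of finding only the best fair arm additive in arms and groups. On an explicit graph this cost is $\tilde O(K+m)$, while any method that first classifies all arms needs $\Omega(Km)$.

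All results concern the number of experiments. We make no claim about running time.

## 2 Related Work

In causal bandits, Lattimore et al. (2016) and Sen et al. (2017) use known distributions to reweight samples from one unknown part of the model. Shelton (2002) does the same for partially known dynamics. The closest general result is that of Yabe et al. (2018), who allow many unknown mechanisms and some known ones. Their nodes are binary and observed, and their guarantee depends on the sizes of the unknown tables. Acharya et al. (2018) and Sawarni et al. (2023) allow hidden variables, but they use bounded alphabets and intervene on arbitrary observed nodes. We intervene only on the arm and the attributes. Our blocks extend the confounded components of Tian and Pearl (2002).

On the fairness side, Katz-Samuels and Scott (2019) and Zhu et al. (2026) identify the best feasible arm without a causal graph. Huh et al. (2026) obtain minimax regret for counterfactually fair bandits with a logistic reward model. Our mechanisms have no parametric form.

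Recombining pieces of trajectories appears in Fonteneau et al. (2013) and Pitis et al. (2020). Our analysis instead views recombination as shuffling. Ishai et al. (2006) showed that shuffled additive shares hide individual inputs, and Han and Niles-Weed (2024) studied permutations of independent observations. Su et al. (2025) bound mutual information when each user sends one message, and note that their framework does not directly cover several messages. We need a finite-sample bound for several dependent messages over arbitrarily large alphabets.

We borrow several proof ideas. Merging pieces that occur together too often is inspired by spread arguments (Alweiss et al., 2021). Entropy increments of random walks go back to Kaimanovich and Vershik (1983). Our confidence bounds are of the betting type (Waudby-Smith and Ramdas, 2024). The lower bound combines parity constructions (Shpitser and Pearl, 2006) with observations that almost never repeat, as in Jia et al. (2023).

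## 3 Problem Statement

Let $\mathcal G$ be a directed acyclic graph. Its *controls* are root nodes: the arm $k\in[K]$ and the attributes $S=(S_1,\dots,S_d)$, where $S_i$ has $m_i$ values and $K,m_i\ge2$. The arm has one child $V$, so choosing an arm is a soft intervention at $V$. The attributes have a known joint law $\pi$ with full support and may be dependent.

The other $N$ nodes are *ordinary*. Each is a function of its parents and its own noise. The noises are independent of each other and of the controls. One ordinary node is the outcome $Y\in[0,1]$, and all the others are its ancestors. All alphabets are finite.

A *specification* consists of $\mathcal G$, the sizes of the controls, and the following labels on ordinary nodes.

- A node is **known** if the learner is given its conditional law given its parents. Otherwise it is **unknown**.
- A node is **observed** or **hidden**.
- A node $v\ne Y$ is **narrow**, with at most a specified number $m_v\ge2$ of values, or **wide**, with no bound on its alphabet.

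As in Gao and Feng (2021), known nodes and their parents are observed. Hidden nodes are wide. The outcome is observed and unknown.

A *model* is any choice of alphabets, mechanisms and $\pi$ that fits the specification. The learner receives the specification, $\pi$, the observed alphabets and the known mechanisms.

### 3.1 Fairness Definition

A *cell* is a pair $a=(k,s)$. Let $\mathcal A$ be the set of cells and $\mu(a)$ the mean outcome in cell $a$. Since $S$ is independent of the noise, the counterfactual gap of Gao and Feng is
$$\zeta_k^{s',s}=\mathbb E_k[Y_{S\leftarrow s'}-Y_{S\leftarrow s}\mid S=s]=\mu(k,s')-\mu(k,s).$$

**Definition 1.** Arm $k$ is $\mathcal E$-fair if $\zeta_k:=\max_{s,s'}\zeta_k^{s',s}\le\mathcal E$. Its revenue is $\mu_k=\sum_s\pi(s)\mu(k,s)$.

### 3.2 Budget Constraint

The learner makes at most $T$ adaptive pulls of unit cost. In a pull it chooses a cell, that is, an arm and a group to recruit from, and sees all observed nodes. A pull without recruiting can be simulated by drawing $s$ from $\pi$.

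### 3.3 Objective

Fix an accuracy $\epsilon\in(0,1]$. We consider two tasks.

- **Selection.** Return an $(\mathcal E+\epsilon)$-fair arm whose revenue is at most $\epsilon$ below that of every $\mathcal E$-fair arm. The answer "none" is correct when no arm is $\mathcal E$-fair.
- **Audit.** Solve selection, and also return a set $\mathcal F$ that contains every $\mathcal E$-fair arm and only $(\mathcal E+\epsilon)$-fair arms.

If $\epsilon$ is below the revenue and fairness gaps, selection is exact identification. Let $T_{\rm sel}(\epsilon)\le T_{\rm aud}(\epsilon)$ be the least budgets that allow error probability at most $1/10$ for every model and every given $\mathcal E>0$.

## 4 Main Result

**Definition 2.** The *cone* of an ordinary node $v$ consists of $v$ and all wide nodes with a directed path to $v$ whose interior nodes are wide. A cone *reads* a control that is a parent of one of its nodes.

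Two distinct unknown nodes are *linked* if their cones intersect. A *block* is the union of the cones of one connected component of unknown nodes under links. Its *inputs* are the parents of its nodes that lie outside it.

The blocks $C_1,\dots,C_r$ are disjoint, and each input is a control or a narrow node. Let $D(C)$ be the number of joint settings of all inputs of $C$. Let $W(C)$ be the number of joint settings of its control inputs. Put
$$W=\max_jW(C_j),\qquad b=\max_j\frac{D(C_j)}{W(C_j)},\qquad D=\sum_jD(C_j)\le rbW.$$
A narrow known node belongs to no block. It can read wide variables from many blocks, and feed back into them, without merging them.

The *record* $X_j$ of a pull lists the inputs and observed nodes of $C_j$. Let $Q_j(x_j)$ be the probability that the block produces the observed values in $x_j$ when its inputs are fixed as in $x_j$.

A hidden node and its children are unknown and linked, so they lie in one block. Summing over hidden nodes therefore gives the law of an observation $o$:
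$$P_a(o)=\Gamma(a,o)\prod_{j=1}^rQ_j(x_j).\tag{1}$$
Here $\Gamma$ is the product of the mechanisms outside the blocks, all of which are known.

Importance sampling cancels unknown factors within one pull. We cancel them across a batch. Make $n$ pulls $(a^t,o^t)$, with cells drawn independently and uniformly from a set $\mathcal R\subseteq\mathcal A$. Let $B$ consist of the $r$ multisets $\{X_j^1,\dots,X_j^n\}$. Thus $B$ forgets which records came from the same pull.

All batches with the same $B$ have the same product of unknown factors. Given $B$, the law of the batch is therefore proportional to $\prod_t\mathbb I\{a^t\in\mathcal R\}\Gamma(a^t,o^t)$ on those batches. So the learner can compute the Rao–Blackwell estimators
$$L_\pm(a)=|\mathcal R|\;\mathbb E\big[\mathbb I\{a^1=a\}\,w_\pm(Y^1)\,\big|\,B\big],\qquad w_+(y)=\frac{1+2y}4,\quad w_-=1-w_+.\tag{2}$$
For $a\in\mathcal R$ they are nonnegative and have means $\theta_\pm(a)=w_\pm(\mu(a))$.

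### 4.1 Algorithm

A geometric mean of nonnegative unbiased estimates rarely overshoots. Since $\theta_++\theta_-=1$, two such lower estimates with nearly the right sum must both be accurate. The algorithm removes the cells that pass this test and samples from the rest.

Let $\gamma=\epsilon/64$ and $\ell=\lfloor\log_2|\mathcal A|\rfloor+1$. Let $n\ge8$ be the least integer with $24rD\log^2n\le\gamma n$, and let $\tau=\lfloor T/(\ell n)\rfloor$.

> **Algorithm 1: Successive Recombination**
>
> 1. Set $\mathcal R=\mathcal A$.
> 2. For at most $\ell$ phases, while $\mathcal R\neq\emptyset$:
>    - Collect $\tau$ batches of $n$ uniform pulls from $\mathcal R$, and compute (2) for each.
>    - For $a\in\mathcal R$, let $G_\pm(a)$ be the geometric mean of $1+L_\pm(a)$ over the batches.
>    - Remove every $a$ with $G_+(a)+G_-(a)\ge3e^{-2\gamma}$, setting $\hat\mu(a)=2G_+(a)-5/2$.
> 3. Set $\hat\mu=0$ on any remaining cell. Compute $\hat\zeta_k$ and $\hat\mu_k$ from $\hat\mu$.
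> 4. Return $\mathcal F=\{k:\hat\zeta_k\le\mathcal E+\epsilon/2\}$ and its arm with the largest $\hat\mu_k$, or "none" if $\mathcal F$ is empty.

### 4.2 Theoretical Result

**Theorem 1.** For every model and every $T\ge\ell n$, Algorithm 1 estimates all cells within $\epsilon/4$ and solves the audit, except with probability at most $4\ell|\mathcal A|e^{-\gamma\tau}$. In particular, error probability $\delta$ is reached with
$$T=O\!\left(\frac{rD}{\epsilon^2}\,\log^2\frac{2rD}{\epsilon}\;\log|\mathcal A|\;\log\frac{|\mathcal A|}{\delta}\right).$$

**Proof Sketch:** The estimator (2) is a rescaled posterior probability about the first pull. It is close to its mean when $B$ reveals little about that pull's cell and outcome. Lemma 5 bounds this information by $O(rD\log^2n/n)$, whatever the sampling distribution. Half of the remaining cells then pass the test in each phase. ∎

Call an attribute *near* the arm if some cone that reads it intersects some cone that reads the arm. The two cones may coincide. Call it *strongly near* if both can be taken to be cones of unknown nodes.

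**Theorem 2.** Let $C$ be a block with $p$ unknown nodes. Let $J$ be a nonempty set of its control inputs, with $W_J$ joint settings. For $\epsilon\le1/12$,
$$T_{\rm aud}(\epsilon)\ge\frac{W_J}{2000\,\epsilon^2}.$$
The same bound holds for $T_{\rm sel}(\epsilon)$ in each of these cases:

- (a) $J$ does not contain the arm;
- (b) every attribute in $J$ is strongly near the arm;
- (c) $\epsilon\le K^{1-p}/12$.

Below, $\tilde O$ hides the logarithms in Theorem 1. Note that $\log|\mathcal A|=\log K+\sum_i\log m_i$.

**Corollary 3.** For every specification with $W\ge2$ and every $\epsilon\le1/12$,
$$\frac{W}{2000\,\epsilon^2}\le T_{\rm aud}(\epsilon)\le\tilde O\!\left(\frac{r^2b\,W}{\epsilon^2}\right).$$
The same bounds hold for $T_{\rm sel}(\epsilon)$ if $V$ is known and narrow, or if $\epsilon\le K^{1-N}/12$.

The restriction on $\epsilon$ for selection cannot be dropped in general. Let $W_0=K$ if the arm is an input of some block, and $W_0=1$ otherwise. Let $W_1$ be the largest number of settings of the attribute inputs of one block.

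**Theorem 4.** If no attribute is near the arm, then
$$T_{\rm sel}(\epsilon)\le c\,(W_0+W_1)\log^4|\mathcal A|,$$
where $c$ depends only on $\epsilon$, $N$ and the narrow alphabet bounds.

**Remark 1.** By Theorem 2, the dependence on $W_0+W_1$ is optimal at fixed $\epsilon\le1/12$. The width $W$ can be as large as $W_0W_1$. Our constant $c$ is exponential in a polynomial of $1/\epsilon$.

## 5 Examples

Consider a marketplace with a fixed number $d$ of parties to each transaction. Party $i$ has an attribute $S_i$ with $m$ values, which affects a wide, observed query $U_i$. The platform makes a binary decision $V$ from the arm and all the queries. Party $i$ gives a binary, observed response $R_i$ with parents $S_i,U_i,V$. The responses are the parents of $Y$. Only $V$ is known.

| Knowledge | Blocks | $W$ |
|---|---|---|
| As described | each $\{U_i,R_i\}$, and $\{Y\}$ | $m$ |
| Responses are hidden | all ordinary nodes except $V$ | $m^d$ |
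| $V$ is unknown | all ordinary nodes except $Y$, and $\{Y\}$ | $Km^d$ |
| $V$ is known but wide | all ordinary nodes except $Y$, and $\{Y\}$ | $Km^d$ |

In each row both tasks cost $W/\epsilon^2$ up to logarithms, for all $\epsilon\le1/12$. In the first row, $\tilde O(m/\epsilon^2)$ pulls evaluate all $Km^d$ cells, although no child of an attribute is known. Each of the three changes destroys this saving.

For a second example, take one attribute with $m$ values and the graph
$$k\to V\to R_1\leftarrow U\to R_2\leftarrow U'\to R_3\leftarrow S,\qquad R_1,R_2,R_3\to Y.$$
Here $V,U,U'$ are wide, the $R_i$ are binary, and only $V$ is known. One block reads both controls, so an audit needs $\Omega(Km)$ pulls. But $S$ is not near the arm, so at fixed accuracy selection needs only $\tilde O(K+m)$.

Gao and Feng observed empirically that joint elimination can beat a method that first identifies all fair arms. On this graph, the minimax advantage of a joint method is unbounded.

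## 6 Conclusion

For each fixed graph and pattern of partial knowledge, with bounded narrow alphabets, one width determines the cost of an audit up to logarithms. It also determines the cost of selection at high accuracy. Three questions remain open:

- the factor $r^2b$ between our bounds;
- selection at fixed accuracy on graphs where Theorems 1, 2 and 4 do not match;
- efficient computation of (2), which is a sum over exponentially many batches.

## A Proofs

Logarithms are natural. We write $H$ for entropy and $I$ for mutual information.

### A.1 Information in Shuffled Records

**Lemma 5.** Let $\omega=(Z,X_1,\dots,X_r)$ take finitely many values. Suppose that nonnegative functions $Q_j$ satisfy $\sum_j\sum_xQ_j(x)\le D$ and
$$\mathbb P(X_j=x_j\text{ for all }j\in J\mid Z=z)\le\prod_{j\in J}Q_j(x_j)\tag{3}$$
for all nonempty $J\subseteq[r]$, all $x$, and all $z$ of positive probability. Take $n\ge8$ independent copies of $\omega$, and let $B$ consist of the $r$ multisets $\{X_j^1,\dots,X_j^n\}$. Then
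$$I(Z^1;B)\le\frac{4rD\log^2n}{n}.$$

*Proof.* Strongly dependent records can be matched up again after shuffling. We first glue such records together, which only reveals more, and then bound the information in the glued pieces.

**Step 1: choosing the pieces.** A *fragment* is a pair $y=(J,x_J)$ with $\emptyset\ne J\subseteq[r]$. Put $Q(y)=\prod_{j\in J}Q_j(x_j)$.

A *rule* assigns a partition of $[r]$ to each possible value of $\omega$. It thereby cuts $\omega$ into a set $\mathrm{fr}(\omega)$ of at most $r$ fragments. Let $q(y)=\mathbb P(y\in\mathrm{fr}(\omega))$, so that $q(y)\le Q(y)$ by (3). Sums over $y$ range over fragments with $q(y)>0$.

Let $\alpha=1/\log n\le1/2$. Among the finitely many rules, choose one that minimizes
$$\Phi=\sum_yq(y)^\alpha Q(y)^{1-\alpha}.$$
Comparison with the rule that always cuts into singletons gives $\Phi\le D$.

Let $\kappa=\alpha^{-1/(1-\alpha)}\ge1$. We claim that distinct fragments $y_1,\dots,y_h$ with $h\ge2$ satisfy
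$$\rho:=\mathbb P\big(y_1,\dots,y_h\in\mathrm{fr}(\omega)\big)\le\kappa\,q(y_1)\prod_{i\ge2}Q(y_i).\tag{4}$$
Assume $\rho>0$, and change the rule by merging these fragments whenever they all occur. This has three effects on $\Phi$.

- By subadditivity of $u^\alpha$, the term of the merged fragment grows by at most $\rho^\alpha\prod_iQ(y_i)^{1-\alpha}$.
- By concavity, the term of $y_1$ falls by at least $\alpha\rho\,(Q(y_1)/q(y_1))^{1-\alpha}$.
- No other term grows.

By minimality the first quantity is at least the second. Rearranging gives (4).

**Step 2: a moment bound.** Let $\Sigma_t(y)$ count the occurrences of $y$ in copies $1,\dots,t$. If $y_1,\dots,y_h$ are the fragments of one possible value of $\omega$, then for every $z$,
$$\mathbb E\Big[\prod_i\Sigma_t(y_i)\,\Big|\,Z^t=z\Big]\le\prod_i\big(tq(y_i)+r\kappa Q(y_i)\big).\tag{5}$$
To see this, expand the product over assignments of fragments to copies. Different copies are independent. By (3), the fragments assigned to copy $t$ contribute at most $Q(y_i)$ each. By (4), in any other copy the first assigned fragment contributes $q(y_i)$ and each later one at most $\kappa Q(y_i)$.

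Now assign the fragments in order. Fragment $y_i$ has at most $t$ choices of an unused copy other than $t$, each with factor $q(y_i)$. It has at most $r$ other choices, each with factor at most $\kappa Q(y_i)$. This proves (5).

**Step 3: entropy increments.** Put $I_t=I(Z^t;\Sigma_t)$. Since $H(\Sigma_t\mid\omega^t)=H(\Sigma_{t-1})$,
$$H(\Sigma_t)-H(\Sigma_{t-1})=I_t+I(\omega^t;\Sigma_t\mid Z^t).\tag{6}$$
Define
$$f(\omega,\Sigma)=\prod_{y\in\mathrm{fr}(\omega)}\frac{\Sigma(y)}{tq(y)+r\kappa Q(y)}.$$
Given $Z^t$, inequality (5) shows that $f$ has mean at most one under the product of the conditional laws of $\omega^t$ and $\Sigma_t$. The variational inequality $\mathrm{KL}(P\|P')\ge\mathbb E_P\log f-\log\mathbb E_{P'}f$ therefore gives
$$I(\omega^t;\Sigma_t\mid Z^t)\ge\mathbb E\log f(\omega^t,\Sigma_t).\tag{7}$$

Let $\bar q=\sum_yq(y)\le r$, and set
$$\Psi_t=H(\Sigma_t)-\mathbb E\sum_y\log\frac{\Sigma_t(y)!}{q(y)^{\Sigma_t(y)}},\qquad\Psi_0=0.$$
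At step $t$ the subtracted term grows by $\mathbb E\sum_{y\in\mathrm{fr}(\omega^t)}\log(\Sigma_t(y)/q(y))$. Combining this with (6) and (7), the counts cancel:
$$\Psi_t-\Psi_{t-1}\ge I_t-\bar q\log t-\sum_yq(y)\log\Big(1+\frac{r\kappa Q(y)}{tq(y)}\Big).$$
We have $\log(1+u)\le\min(u,\sqrt u)\le u^{1-\alpha}$. So the last sum is at most $(r\kappa/t)^{1-\alpha}\Phi\le rD\,t^{\alpha-1}/\alpha$. Also $\sum_{t\le n}t^{\alpha-1}\le n^\alpha/\alpha=e/\alpha$. Summing over $t$,
$$\sum_{t\le n}I_t\le\Psi_n+\bar q\log n!+e\,rD\log^2n.$$

**Step 4: conclusion.** The entropy of $\Sigma_n$ is at most its cross-entropy with independent Poisson counts of means $nq(y)$. This says $\Psi_n\le n\bar q(1-\log n)$. Using $\log n!\le n\log n-n+1+\log n$ and $D\ge1$, we get
$$\sum_{t\le n}I_t\le r(1+\log n)+e\,rD\log^2n\le4rD\log^2n.$$
By symmetry $I_t=I(Z^1;\Sigma_t)$, which is nonincreasing in $t$ by data processing. Finally, $B$ is a function of $\Sigma_n$. Hence $I(Z^1;B)\le I_n\le\frac1n\sum_tI_t$. ∎

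### A.2 Proof of Theorem 1

**The records satisfy (3).** Run block $C_j$ alone, with its inputs fixed as in $x_j$. Let $E_j$ be the event that its observed nodes then agree with $x_j$. This event depends only on the noise in $C_j$ and has probability $Q_j(x_j)$. If the real pull has record $x_j$, then $E_j$ occurs.

The blocks are disjoint, so the events $E_j$ are independent. Thus for every cell $a$,
$$P_a(X_j=x_j\text{ for all }j\in J)\le\prod_{j\in J}Q_j(x_j).$$
For each setting of the inputs, $Q_j$ sums to one. Hence $\sum_xQ_j(x)\le D(C_j)$.

For the analysis, attach to each pull a sign $\beta$ that equals $\pm$ with probability $w_\pm(Y)\in[1/4,3/4]$. Let $Z=(a,\beta)$. Conditioning on $\beta$ multiplies probabilities by at most $3$. So Lemma 5 applies with $3Q_j$ and $3D$, and the choice of $n$ gives $I(Z^1;B)\le\gamma/2$.

**Half of the cells are good.** Fix a phase and condition on the past. The prior and posterior probabilities of $Z^1=(a,\pm)$ are $\theta_\pm(a)/|\mathcal R|$ and $L_\pm(a)/|\mathcal R|$. The inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ gives
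$$\frac1{|\mathcal R|}\sum_{a\in\mathcal R}\sum_\pm\mathbb E\Big(\sqrt{L_\pm(a)}-\sqrt{\theta_\pm(a)}\Big)^2\le I(Z^1;B)\le\frac\gamma2.$$
Call a cell *good* if its inner sum is at most $\gamma$. At least half of $\mathcal R$ is good.

**Concentration.** Fix a cell and a sign, and drop them from the notation. Since $\mathbb E(1+L)=1+\theta$, Markov's inequality for the product over batches gives
$$\mathbb P\big(G>(1+\theta)e^\gamma\big)\le e^{-\gamma\tau}.\tag{8}$$
By Cauchy–Schwarz, $(\sqrt L+\sqrt\theta)^2\le(1+L)(1+\theta)$. For a good cell it follows that
$$\mathbb E\frac{1+\theta}{1+L}=1+\mathbb E\frac{(L-\theta)^2}{(1+\theta)(1+L)}\le1+\mathbb E(\sqrt L-\sqrt\theta)^2\le e^\gamma.$$
Markov's inequality then gives
$$\mathbb P\big(G<(1+\theta)e^{-2\gamma}\big)\le e^{-\gamma\tau}.\tag{9}$$
Except with probability $4\ell|\mathcal A|e^{-\gamma\tau}$, none of the events in (8) and (9) occurs in any phase. Assume this from now on.

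**Correctness.** Since $(1+\theta_+)+(1+\theta_-)=3$, every good cell is removed. So $\mathcal R$ is empty after $\ell$ phases.

For every cell, $G_\pm\le(1+\theta_\pm)e^\gamma\le1+\theta_\pm+2\gamma$. A removed cell also satisfies
$$G_+\ge3-6\gamma-G_-\ge1+\theta_+-8\gamma.$$
Thus $|\hat\mu(a)-\mu(a)|\le16\gamma=\epsilon/4$ for all $a$. Each $\hat\zeta_k$ is then within $\epsilon/2$ of $\zeta_k$, and each $\hat\mu_k$ is within $\epsilon/4$ of $\mu_k$. So the output solves the audit.

The budget bound follows from $n=O\big((rD/\epsilon)\log^2(2rD/\epsilon)\big)$ and $\tau=\lceil\gamma^{-1}\log(4\ell|\mathcal A|/\delta)\rceil$. ∎

### A.3 Proof of Theorem 2

A *local scheme* on $C$ gives each link an independent seed, uniform on a finite set. Each unknown node $v\in C$ produces a sign $\chi_v$ from the seeds of its links, the controls that its cone reads, and private randomness. The scheme *realizes* the table
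$$\mu(a)=\tfrac12+\tfrac12\,\mathbb E_a\prod_v\chi_v.$$
Throughout this section $\pi$ is uniform.

**Lemma 6.** Fix a finite family of realizable tables. Suppose a learner solves one of the two tasks on all models, with budget $T$ and error at most $1/10$. Then some learner solves it on every table of the family, with budget $T$ and error at most $1/9$, while seeing only a Bernoulli$(\mu(a))$ reward from each pull.

*Proof.* We turn each scheme into a model.

For a link $e=vv'$, choose a node in both cones. It differs from at least one of $v,v'$, so it is wide. This node draws a token $t_e$ uniformly from $[\Lambda]$. Every wide node of $C$ stores the tokens it draws, and all tokens and control values available from its parents. Each unknown node of $C$ then has access to the tokens of its links and to the controls its cone reads.

For each link, fix a map $\psi_e$ from tokens to pairs (seed, sign), with all fibres of equal size. This is possible for the whole family when $\Lambda$ is a suitable common multiple. Both endpoints evaluate $\psi_e(t_e)$ and obtain the seed and a sign $\xi_e$. Put
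$$\sigma_v=\chi_v\prod_{e\ni v}\xi_e$$
for unknown $v\in C$, and $\sigma_v=1$ for all other ordinary nodes.

Each ordinary node other than $Y$ designates one child. Every ordinary node $v$ stores a sign, equal to $\sigma_v$ times the signs stored by the parents that designated it. Narrow nodes store nothing else. The outcome $Y$ is the indicator that its sign is positive.

Each $\xi_e$ occurs twice, so $2Y-1=\prod_v\chi_v$. The model therefore has the required table. Its alphabets and known mechanisms depend on neither the scheme nor the maps $\psi_e$.

Now choose the maps independently and uniformly among those with equal fibres. As $\Lambda\to\infty$, the probability that a token repeats within $T$ pulls tends to zero. The joint law of the tokens and their images then approaches, in total variation, that of independent uniform variables.

Under this limit law, $(\prod_{e\ni v}\xi_e)_v$ is uniform on the sign vectors with product one, because the links connect the unknown nodes of $C$. So given $Y$, the tokens are uniform, and $(\sigma_v)$ is independently uniform subject to having product $2Y-1$. These variables and the cell determine every node.

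The whole observation can thus be simulated from the cell and $Y$, without knowing the table. For large $\Lambda$, simulation raises the error from $1/10$ to at most $1/9$. ∎

**Realizable tables.** A *needle* at a setting of $J$ raises the mean from $1/2$ to $1/2+3\epsilon$ on all cells with that setting. We use two schemes.

*Scheme 1* realizes needles on any nonempty set $\mathcal L$ of settings with $6\epsilon|\mathcal L|^{p-1}\le1$. Take a rooted spanning tree of the links, with seeds uniform on $\mathcal L$. A node *accepts* if its tree seeds are equal and agree with the controls of $J$ that its cone reads.

A node that does not accept outputs a fair sign. An accepting node outputs $1$, except that an accepting root outputs a sign of mean $6\epsilon|\mathcal L|^{p-1}$. All nodes accept exactly when all $p-1$ seeds equal the true setting. So the product has mean $6\epsilon$ on $\mathcal L$ and zero elsewhere. If $p=1$, the single node reads all of $J$ and outputs a sign with this mean directly. Fair signs realize the table without needles.

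*Scheme 2* applies when $J$ contains the arm and at least one attribute, and all its attributes are strongly near the arm. It realizes any table with at most one needle $(k,\phi(k))$ for each arm $k$.

For each $S_i\in J$, take unknown nodes $v_i,v_i'$, equal or linked, whose cones read the arm and $S_i$ respectively. They lie in $C$, because the cone of $v_i$ contains $V\in C$. They share fresh uniform signs $\lambda_i(1),\dots,\lambda_i(m_i)$. Starting from $\chi_v=1$, node $v_i$ multiplies its sign by $\lambda_i(\phi_i(k))$, and $v_i'$ multiplies its sign by $\lambda_i(s_i)$.

One of the nodes $v_i$ also multiplies by a private sign. This sign has mean $6\epsilon$ if arm $k$ has a needle, and mean zero otherwise, in which case $\phi(k)$ is arbitrary. The product has the required mean.

**Testing.** Set $\mathcal E=\epsilon$ and apply Lemma 6. For $\epsilon\le1/12$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+3\epsilon)\big)=-\tfrac12\log(1-36\epsilon^2)\le24\epsilon^2.$$
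Suppose a setting without a needle is pulled $x$ times in expectation. By the chain rule and Pinsker's inequality, adding a needle there changes the probability of any event by at most
$$\sqrt{12\epsilon^2x}.\tag{10}$$

*Case 1: $J$ is the arm alone.* Let $x_k$ be the expected number of pulls of arm $k$ without needles. By averaging, some $k$ has
$$\mathbb P(\text{output }k)+\frac{Kx_k}{4T}\le\frac1K+\frac14\le\frac34.$$
With a needle at $k$, all arms are fair and $k$ is the only correct output. So (10) gives $8/9-3/4\le\sqrt{36\epsilon^2T/K}$. This proves the bound for both tasks.

*Case 2: $J$ contains an attribute, audit.* Without needles, $\mathcal F$ must be $[K]$. Some setting is pulled at most $T/W_J$ times in expectation. A needle there gives some arm $\zeta_k=3\epsilon>\mathcal E+\epsilon$, so $\mathcal F$ must differ from $[K]$. Hence $7/9\le\sqrt{12\epsilon^2T/W_J}$.

*Case 3: $J$ contains an attribute, selection.* Arrange the settings of $J$ in $K'$ rows and $M\ge2$ columns. Here $K'=K$ if $J$ contains the arm, and $K'=1$ otherwise. Put one needle in each row $i$, at an independent uniform column $\phi(i)$. Under (a), (b) or (c), these tables are realizable, and remain so when one needle is removed.

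With all needles present, "none" is the only correct answer. Averaging over $\phi$, some row $i$ receives at most $T/K'$ pulls in expectation. Abort the learner if it tries to pull that row more than $9T/K'$ times. By Markov's inequality, it still answers "none" with probability at least $7/9$.

Now remove the needle of row $i$. A fair arm exists, so "none" has probability at most $1/9$. The run is independent of $\phi(i)$, so the setting $(i,\phi(i))$ receives at most $9T/(K'M)$ pulls on average. By (10) and Jensen's inequality, $2/3\le\sqrt{108\epsilon^2T/W_J}$.

In each case $T\ge W_J/(2000\epsilon^2)$. ∎

Corollary 3 follows by taking $J$ to be all control inputs of a block that attains $W$, and using $D\le rbW$ and $p\le N$. If $V$ is known and narrow, it lies in no block, so case (a) applies.

### A.4 Proof of Theorem 4

Let $\eta=\epsilon/16$, and let $b_0$ be the product of all narrow alphabet bounds.

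**The arms fall into boundedly many classes.** For a setting $x$ of the narrow nodes, run the model with every edge out of a narrow node carrying its value in $x$. Write $v^x$ for the value then computed at $v$. It depends only on the noise in the cone of $v$ and on the controls that this cone reads.

By induction in topological order, the true setting of the narrow nodes is the unique $x$ with $v^x=x_v$ for all narrow $v$. Hence
$$\mu(k,s)=\sum_x\mathbb E\Big[Y^x\prod_{v\text{ narrow}}\mathbb I\{v^x=x_v\}\Big].$$

Let $\omega_0$ be the noise in all cones that read the arm, and let $\omega_1$ be the remaining noise. By hypothesis, a cone that reads an attribute involves neither $\omega_0$ nor the arm. Group the factors according to whether their cones read the arm, an attribute, or neither:
$$\mu(k,s)=\sum_x\mathbb E\big[f_{k,x}(\omega_0)\,g_x(\omega_0,\omega_1)\,h_{s,x}(\omega_1)\big]=\langle\mathsf Gf_k,h_s\rangle.$$
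All three factors lie in $[0,1]$, and $\mathsf G$ is the direct sum of the integral operators with kernels $g_x$. The Hilbert–Schmidt norm of $\mathsf G$ and the norms of $f_k$ and $h_s$ are at most $\sqrt{b_0}$.

At most $4b_0^3/\eta^2$ singular values of $\mathsf G$ exceed $\eta/(2b_0)$. Dropping the others changes each $\mu(k,s)$ by at most $\eta/2$. The projections of the $f_k$ onto the retained directions lie in a ball of radius $\sqrt{b_0}$. Partition that ball into $n_0=n_0(b_0,\epsilon)$ sets of diameter at most $\eta/b_0$. Arms $k,k'$ in the same class then satisfy
$$|\mu(k,s)-\mu(k',s)|\le2\eta\quad\text{for all }s.\tag{11}$$
The learner does not need to know these classes.

**Rows, columns and revenues are cheap.** The estimation guarantee in Theorem 1 holds for any set of controls.

Freezing the arm leaves $D\le Nb_0W_1$, and lets us estimate one row $\mu(k,\cdot)$. Alternatively, replace the attributes by one known wide root, drawn from $\pi$ or from a point mass. This adds only that root to the cones, so it leaves $D\le Nb_0W_0$. It lets us estimate all revenues, or one column $\mu(\cdot,s)$.

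Run each such call with accuracy $\eta$ and failure probability $1/(30n_0+10)$.

**The learner.** First estimate all revenues. Then repeat the following at most $n_0$ times, answering "none" as soon as no arm survives.

1. Estimate the row of the surviving arm $k$ with the largest estimated revenue.
2. If $\hat\zeta_k\le\mathcal E+14\eta$, return $k$.
3. Otherwise take a pair $s,s'$ that attains $\hat\zeta_k$ and estimate both columns. Eliminate every arm whose estimated gap for this pair exceeds $\mathcal E+2\eta$.

There are at most $3n_0+1$ calls, so all succeed with probability at least $9/10$. In that event no $\mathcal E$-fair arm is eliminated. A returned arm is $(\mathcal E+\epsilon)$-fair, and its revenue is at most $2\eta$ below that of every $\mathcal E$-fair arm.

In step 3, the true gap of $k$ exceeds $\mathcal E+12\eta$. By (11), every arm in its class has true gap above $\mathcal E+8\eta$ and is eliminated. Each round therefore returns an arm or removes a whole class, so the learner gives a correct answer within $n_0$ rounds. Summing the budgets from Theorem 1 gives the stated bound. ∎
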